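# Nonparametric Motion Control for Exponentially Many Brain Connections: A Sharp Trade-off Between Smoothness and the Number of Outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** Functional connectivity studies compare diagnosis groups at many connections at once, and head motion distorts all of them. Ran, Shultz, Risk and Benkeser (2024) introduced a motion-controlled estimand, MoCo. They proved that a one-step estimator is asymptotically linear for a fixed number of connections, under product conditions on nuisance errors. We determine when asymptotic linearity can hold jointly over $J$ connections, for any $\log J=o(n)$. Let the motion densities and propensities be $\alpha$-smooth and the outcome regressions $\beta$-smooth, in dimension $d$. Under a mild side condition, some estimator has a maximal remainder of smaller order than $\{(1+\log J)/n\}^{1/2}$ if and only if $(1+\log J)\,n^{2(\alpha+\beta)/d-1}\to\infty$. Without the side condition we find the exact exponent of the threshold. On this scale, adding outcomes lowers the smoothness required. The optimal estimator applies one set of weights to every connection and needs no smoothness of the covariate density. It yields simultaneous confidence bands whose leading constant cannot be improved.

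## 1. Introduction

Children with autism spectrum disorder (ASD) tend to move more during resting-state fMRI than other children. Motion changes measured connectivity, and discarding high-motion scans changes the population under study. Ran et al. (2024) addressed both problems by standardizing each diagnosis group to the motion of non-ASD children who pass quality control. Their estimand is related to the interventional mediation parameters of Díaz et al. (2021). Their main result, Theorem 3, shows that a one-step estimator is asymptotically linear and efficient when several products of nuisance errors are $o_P(n^{-1/2})$.

That theorem covers a fixed number of connections. The accompanying analysis has $J=399$ connections and $n=377$ children, and the full connectivity matrix would have $J=79{,}800$. It is therefore natural to let $J$ grow with $n$ and to ask what must be assumed about the nuisance parameters.

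Two lines of work bear on this question. The first extends first-order doubly robust estimators to many parameters (Belloni et al., 2018; Quintas-Martinez, 2022; Du et al., 2024), including connectivity outcomes (Wang et al., 2026). It gives sufficient conditions that make the remainder smaller than $n^{-1/2}$, so more outcomes lead to stronger assumptions. Kramer et al. (2026) give structure-agnostic lower bounds for a different high-dimensional target, which has many treatments.

The second line seeks minimal smoothness for a single functional. For a treatment-specific mean the threshold is $\alpha+\beta>d/2$ (Robins et al., 2008, 2009). It is attained without smoothness of the covariate density by empirical higher-order influence functions (Liu et al., 2017), and Zhang et al. (2026) extend higher-order estimators to general treatment models. For some functionals it is also attained by undersmoothing nuisance estimates fitted on separate folds (Newey and Robins, 2018; McClean et al., 2024). We know of no result, for MoCo or for a treatment-specific mean, that locates the threshold when the number of outcomes grows.

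The objective of this paper is to locate it. We (i) construct an estimator with an expansion that is uniform over $J$ outcomes, (ii) prove that no estimator has such an expansion under weaker conditions, and (iii) derive simultaneous bands that are valid for $\log J=o(n)$. If $\log J$ is of order $n^\kappa$, the threshold is
$$
\min\Big\{\frac{\alpha+\beta}{d},\ \frac{2\alpha}{d_X}\Big\}>\frac{1-\kappa}{2},
$$
where $d_X$ is the dimension of the demographic covariates. Even for fixed $J$, the conditions of Ran et al. require the left side to exceed $1$.

Several tools are borrowed. Undersmoothing on separate folds comes from Newey and Robins (2018). The first lower bound combines the sign mixtures of Robins et al. (2009) with a mixture over the location of one signal, as in Ingster and Suslina (2003). The second uses moment matching, as in Lepski et al. (1999). Rough designs are known to slow related problems (Aronow and Lopatto, 2026; Hou and Li, 2026), and arXiv:2612.45279 credits Park (2026) with such a result for the expected conditional covariance. Slightly inflated critical values were studied by Deng (2020).

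## 2. Methods

*Notation.* We observe $n$ independent copies of $O=(A,M,\Delta,X,Z,Y)\sim P$. Here $A\in\{0,1\}$ is diagnosis, $M\ge0$ is motion, and $\Delta$ indicates passing quality control. The demographic covariates are $X\in[0,1]^{d_X}$ and the diagnosis-specific covariates are $Z\in[0,1]^{d_Z}$, with $d_X,d_Z\ge1$. The outcome $Y\in[-1,1]^J$ has arbitrarily dependent coordinates, and $J$ may depend on $n$. Motion is scaled so that $\Delta=1$ implies $M\le1$. Put
$$
V=(M,X,Z),\qquad d=1+d_X+d_Z,\qquad L=1+\log J .
$$

Let $p_X$ be the density of $X$, let $\pi_a(x)=P(A=a\mid X=x)$, and let $\pi_*(x)=P(A=0,\Delta=1\mid X=x)$. We use three conditional densities:

- $g(m\mid x)$, of $M$ given $A=0$, $\Delta=1$ and $X=x$;
- $e_a(m\mid x,z)$, of $M$ given $A=a$, $X=x$ and $Z=z$;
- $q_a(z\mid x)$, of $Z$ given $A=a$ and $X=x$.

Let $\mu_{a,j}(v)=E(Y_j\mid A=a,V=v)$. Regressions and weights are needed only on $[0,1]^d$, and we set them to zero elsewhere. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are Lebesgue norms, and $P_n$ is the empirical measure.

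### 2.1 The target parameter and the model

The MoCo estimands and their group differences are
$$
\theta_{a,j}=\iiint\mu_{a,j}(m,x,z)\,q_a(z\mid x)\,g(m\mid x)\,p_X(x)\,dz\,dm\,dx,\qquad \theta_j=\theta_{1,j}-\theta_{0,j}.
$$

The $\alpha$-Hölder norm of a function on a unit cube is the maximum of the sup norms of its derivatives of order less than $\alpha$ and the $(\alpha+1-\lceil\alpha\rceil)$-Hölder constants of its derivatives of order $\lceil\alpha\rceil-1$. Fix $\alpha,\beta>0$ and $K\ge4$. The model $\mathcal P$ consists of all laws satisfying, for $a=0,1$:

- **(A1)** *Positivity:* $p_X,\pi_a,\pi_*,e_a,q_a\ge1/K$ on their unit cubes, and $p_X\le K$.
- **(A2)** *Smoothness:* $\pi_a,\pi_*,g,e_a,q_a$ have $\alpha$-Hölder norm at most $K$, and every $\mu_{a,j}$ has $\beta$-Hölder norm at most $K$.

No smoothness is imposed on $p_X$, and nothing is assumed about scans with $M>1$. All $O_P$ and $o_P$ statements are uniform over $\mathcal P$. Constants $C$ do not depend on $n$, $J$ or $P$. Define
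$$
s_1=\frac{\alpha+\beta}{d},\qquad s_2=\frac{2\alpha}{d_X},\qquad s=\min(s_1,s_2).
$$

### 2.2 Efficiency theory

Fix $a$ and suppress it where possible. Write $T=1(A=a)$, $T_*=1(A=0,\Delta=1)$, $\omega=1/\pi$, $\omega_*=1/\pi_*$ and $w=g/(\pi e)$. Let $G_x$ and $Q_x$ be the laws with densities $g(\cdot\mid x)$ and $q(\cdot\mid x)$. Each observation defines a signed measure in $(m,z)$,
$$
\nu=G\otimes Q+T\omega\,G\otimes(\delta_Z-Q)+T_*\omega_*\,(\delta_M-G)\otimes Q, \tag{1}
$$
where all nuisances are evaluated at $x=X$. Write $\nu f=\int f(m,X,z)\,\nu(dm,dz)$. In this notation, the efficient influence function in Theorem 1 of Ran et al. is
$$
D_{a,j}=Tw(V)\{Y_j-\mu_j(V)\}+\nu\mu_j-\theta_{a,j}. \tag{2}
$$

Put $D_j=D_{1,j}-D_{0,j}$. These functions are bounded, so $\max_j|P_nD_j|=O_P\{(L/n)^{1/2}\}$. This is the exact order when the coordinates are independent and nondegenerate. We call an estimator **jointly asymptotically linear** if
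$$
\max_{j\le J}|\hat\theta_j-\theta_j-P_nD_j|=o_P\{(L/n)^{1/2}\}. \tag{3}
$$
For fixed $J$, this is the conclusion of Theorem 3 of Ran et al. for the group differences, holding uniformly over $\mathcal P$.

*A local polynomial smoother.* Split the sample into six folds $I_0,\dots,I_5$ of size $n_0=\lfloor n/6\rfloor$, and fix an integer $r\ge\max(\alpha,\beta)-1$. Consider regressors $U\in\mathbb R^k$ and a selection indicator $S$. In each use below, the subdensity of $U$ on $\{S=1\}$ lies between $K^{-4}$ and $K^4$ on $[0,1]^k$.

For a dyadic cube $c$ of side $h$, let $\varphi_c$ be the vector of monomials of degree at most $r$, in coordinates that rescale $c$ to the unit cube. Set $\varphi_c=0$ outside $c$. On a given fold, form
$$
\Gamma_c=\frac1{n_0h^k}\sum_iS_i\,\varphi_c(U_i)\varphi_c(U_i)^\top .
$$
Choose $K_0$, depending only on $(K,r,d)$, so that the eigenvalues of $E\Gamma_c$ always lie in $[2/K_0,K_0/2]$. Call $c$ *good* if the eigenvalues of $\Gamma_c$ lie in $[1/K_0,K_0]$. For $u\in c$, define
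$$
\ell_i(u)=\frac{S_i}{n_0h^k}\,\varphi_c(u)^\top\Gamma_c^{-1}\varphi_c(U_i)
$$
if $c$ is good, and $\ell_i(u)=0$ otherwise.

We estimate a regression by the $\ell_i$-weighted sum of the responses. We estimate the conditional density of a response $U'$ by $\sum_i\ell_i(u)\mathcal K_h(u',U_i')$. Here $\mathcal K_h$ is the kernel of the $L^2$ projection $\Pi_h$ onto piecewise polynomials of degree $r$ on the dyadic cubes of side $h$ in the unit cube. It is zero when $U_i'$ is outside the unit cube.

*The estimator.* Choose $N\ge1$ with $N=n^{o(1)}$. Let $h$ and $h_X$ be the smallest dyadic sides with
$$
nh^d\ge N,\qquad nh_X^{d_X}\ge N\log^2n .
$$

0. On $I_0$, compute pilot estimates $\tilde\pi,\tilde\pi_*,\tilde g,\tilde e,\tilde q$. For a function of $k^*$ arguments in total, use the smallest dyadic side that is at least $n^{-1/(2k^*)}$. Truncate $\tilde g$ to $[0,K]$ and the others to $[1/K,K]$.

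1. On $I_1$, compute $\hat\mu_j(v)=\sum_i\ell_i(v)Y_{ij}$ with $U=V$ and $S=T$. At each $v$, use the smallest good dyadic cube of side at least $h$ that contains $v$. If there is none, set the weights to zero.

2. On $I_2$, compute $\hat G_x=\sum_i\ell_i(x)\delta_{M_i}$ with $S=T_*$ and side $h_X$.

3. On $I_3$, compute $\hat Q_x=\sum_i\ell_i(x)\delta_{Z_i}$ with $S=T$ and side $h_X$.

4. On $I_4$, compute $\hat\pi,\hat\pi_*$ with side $h_X$ and $\hat g,\hat e$ with side $h$. Linearize the weights about the pilots:
$$
\hat\omega=\frac{2-\hat\pi/\tilde\pi}{\tilde\pi},\qquad
\hat\omega_*=\frac{2-\hat\pi_*/\tilde\pi_*}{\tilde\pi_*},\qquad
\hat w=\frac{\hat g+\tilde g\,(2-\hat\pi/\tilde\pi-\hat e/\tilde e)}{\tilde\pi\tilde e}.
$$

5. Let $\hat\nu$ be (1) with $\hat G,\hat Q,\hat\omega,\hat\omega_*$ substituted. With $P_n^5$ the empirical measure of $I_5$, compute
$$
P_n^5\big[T\hat w(V)\{Y_j-\hat\mu_j(V)\}+\hat\nu\hat\mu_j\big]. \tag{4}
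$$

Let $\hat\theta_{a,j}$ be the average of (4) over the six cyclic shifts of the folds, and let $\hat\theta_j=\hat\theta_{1,j}-\hat\theta_{0,j}$.

This estimator is a weighted sum of $Y_{1j},\dots,Y_{nj}$. The weights depend neither on $j$ nor on the outcomes, so they are computed once for the whole brain.

### 2.3 Inference

**Theorem 1** (Joint expansion). *Under (A1) and (A2), if $L\le n$, then*
$$
\max_{a,j}|\hat\theta_{a,j}-\theta_{a,j}-P_nD_{a,j}|
=O_P\bigg\{\Big(\frac Nn\Big)^{s_1}+\Big(\frac{N\log^2n}{n}\Big)^{s_2}+\Big(\frac{L}{nN}\Big)^{1/2}+\frac Ln\bigg\}.
$$

The first two terms are biases, and neither grows with $J$. The last two are negligible relative to $(L/n)^{1/2}$ whenever $N\to\infty$ and $L=o(n)$. The first term has no logarithmic factor, which is what makes the threshold below exact. For a proof, see Sections S1–S3.

One might hope to do better by pooling information across outcomes, since they share a design. The next theorem rules this out.

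**Theorem 2** (Lower bounds). *Let $L=o(n)$.*

*(i) If $L=O(n^{1-2s_1})$, no estimator is jointly asymptotically linear. Moreover, for some $c_1>0$, every estimator $\bar\theta$ satisfies*
$$
\liminf_n\ \sup_{P\in\mathcal P}P\Big\{\max_j|\bar\theta_j-\theta_j|\ge c_1(L/n^2)^{s_1/(1+2s_1)}\Big\}\ge0.45 .
$$
*Both statements hold even when $p_X,\pi_a,\pi_*,g,q_a$ are known and constant.*

*(ii) If $L=O(n^{1-2s_2-\epsilon})$ for some $\epsilon>0$, no estimator satisfies $\max_j|\bar\theta_j-\theta_j|=O_P\{(L/n)^{1/2}\}$.*

For a proof, see Section S4. Together the two theorems give the main result.

**Corollary 1** (Sharp threshold). *Let $L=o(n)$.*

*(i) Suppose $s_2>\min(s_1,1/2)$, which holds whenever $\alpha>d_X/4$ or $\alpha\ge\beta$. Then a jointly asymptotically linear estimator exists if and only if*
$$
(1+\log J)\,n^{2(\alpha+\beta)/d-1}\longrightarrow\infty .
$$
*When one exists, $\hat\theta$ with a suitable $N$ is one.*

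*(ii) For any $\alpha,\beta>0$, let $L=n^{\kappa+o(1)}$ with $0\le\kappa<1$. If $s>(1-\kappa)/2$, then $\hat\theta$ with $N=\log n$ is jointly asymptotically linear. If $s<(1-\kappa)/2$, no estimator attains even the rate $(L/n)^{1/2}$.*

*Proof.* Put $\Omega_n=Ln^{2s_1-1}$. For (i), suppose $\Omega_n\to\infty$ and take $N=\min\{\log n,\Omega_n^{1/(4s_1)}\}$. The first term in Theorem 1 is then at most $\Omega_n^{-1/4}(L/n)^{1/2}$. The second is $o(n^{-s_1}+n^{-1/2})$ by the condition on $s_2$. Hence (3) holds. If $\Omega_n\not\to\infty$, apply Theorem 2(i) along a subsequence on which $\Omega_n$ is bounded.

The positive part of (ii) is immediate from Theorem 1. The negative part follows from Theorem 2, because
$$
(L/n^2)^{s_1/(1+2s_1)}=\Omega_n^{-1/(2+4s_1)}(L/n)^{1/2}. \qquad\square \tag{5}
$$

*Remark.* Condition (C1) of Ran et al. requires, among other things, that the products of the errors of $(\mu,e)$ and of $(g,\pi)$ be $o_P(n^{-1/2})$. At the minimax rates over $\mathcal P$, this forces $\alpha\beta>d^2/4$ and $\alpha>d_X/2$, and hence $s>1$.

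As an illustration, take one demographic covariate, two diagnosis-specific covariates and $\alpha=\beta$, so that $d=4$. Then (C1) requires $\alpha>2$. Corollary 1 requires $\alpha>1$ for fixed $J$, and $\alpha>1-\kappa$ when $\log J\asymp n^\kappa$. With Lipschitz nuisances, joint asymptotic linearity is impossible for bounded $J$. It becomes possible as soon as $J\to\infty$, however slowly, provided $\log J=o(n)$.

### 2.4 Simultaneous inference for associations

In this subsection we restrict $\mathcal P$ to laws with $\tau_j^2=PD_j^2\ge1/K$ for all $j$. Compute a pilot $\tilde\mu_j$ as in Step 0 and truncate it to $[-1,1]$. Substitute all pilots into $D_j+\theta_j$, and let $\hat\Sigma$ be the sample covariance matrix of the result over $I_5$. Put $\hat\tau_j^2=\hat\Sigma_{jj}$.

Fix $\gamma\in(0,1)$. Following Ran et al., let $\hat z$ be the $1-\gamma$ quantile of the largest absolute coordinate of a centered normal vector whose covariance is the correlation matrix of $\hat\Sigma$. A union bound gives $\hat z\le\{2\log(2J/\gamma)\}^{1/2}$. Define the band
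$$
\mathcal B(\epsilon):\qquad\hat\theta_j\pm(\hat z+\epsilon L^{1/2})\,\hat\tau_j\,n^{-1/2},\qquad j=1,\dots,J .
$$

**Theorem 3** (Simultaneous bands). *Let $L=o(n)$.*

*(i) If $J\to\infty$ and $\hat\theta$ is jointly asymptotically linear, then*
$$
\max_jn^{1/2}|\hat\theta_j-\theta_j|/\hat\tau_j=\hat z+o_P(L^{1/2}).
$$
*Hence, for every $\epsilon>0$, the coverage of $\mathcal B(\epsilon)$ tends to one uniformly.*

*(ii) If $s>1/2$, $L=n^{o(1)}$ and $N=L^2\log n$, the coverage of $\mathcal B(0)$ tends to $1-\gamma$ uniformly.*

*(iii) If $J\to\infty$ and $0<\epsilon<1$, then any data-dependent intervals $\mathcal I_1,\dots,\mathcal I_J$ satisfy*
$$
\inf_PP\Big\{\theta_j\in\mathcal I_j\ \text{and}\ \tfrac12|\mathcal I_j|\le(1-\epsilon)\,\tau_j\,(2\log J/n)^{1/2}\ \text{for all }j\Big\}\to0 .
$$

Part (ii) justifies the critical value of Ran et al. for every $J$ that is polynomial in $n$. Parts (i) and (iii) show that, above the threshold, the minimax half-width is $\{1+o(1)\}\tau_j(2\log J/n)^{1/2}$. The range $\log J=o(n)$ cannot be enlarged, since uniformly consistent estimation fails when $\log J$ is proportional to $n$. For proofs, see Section S5.

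## 3. Discussion

The number of connections enters the limits of motion control in a simple way. Sampling error in the maximum norm grows like $(\log J/n)^{1/2}$, whereas the bias caused by unknown nuisances can be held near $n^{-s}$ at every connection at once. Joint asymptotic linearity is possible when the first dominates the second. The lower bounds show that, within the limits stated in Corollary 1, it is possible only then.

The results have several limitations. When $s_2\le\min(s_1,1/2)$, we determine the threshold only up to a factor $n^{o(1)}$. Below the threshold, our upper and lower rates need not match. The scale $(L/n)^{1/2}$ is a worst case over dependence structures. For strongly dependent outcomes the leading term can be smaller, and the band in Theorem 3(i) is conservative.

Our results also use Hölder smoothness and continuous covariates, whereas the theorem of Ran et al. applies to any learners that satisfy its rate conditions. Finally, the theory is asymptotic. We have not studied the six-fold estimator numerically at sample sizes of a few hundred.

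## Supplementary Materials

Throughout, $n$ is large. We assume $6\mid n$, since discarding five observations changes $P_nD_{a,j}$ by $O(1/n)$. Put
$$
\bar N=nh_X^{d_X},\qquad \rho=h^\alpha+n^{-1/2}\log^2n,\qquad \rho_X=h_X^\alpha+n^{-1/2}\log^2n .
$$
Then $h_X\le h$ and $\rho_X\le\rho$. Since $N=n^{o(1)}$, any positive power of $h$, $h_X$ or $\rho$ is smaller than every fixed negative power of $N\log n$. We use this repeatedly.

### S1. Properties of the smoother

Bernstein's inequality, applied to the entries of $\Gamma_c$, shows that a cube of side $h$ satisfies
$$
P(c\text{ is not good})\le C\exp(-nh^k/C). \tag{S1}
$$
The vector $\varphi_c$ contains the constant $1$, so a good cube holds at most $Cnh^k$ selected points. On a good cube the weights reproduce polynomials of degree $r$. Hence, for $u$ in a good cube and any $f$ with $\alpha$-Hölder norm at most $K$,
$$
|\ell_i(u)|\le\frac C{nh^k},\qquad\sum_i|\ell_i(u)|\le C,\qquad\Big|\sum_i\ell_i(u)f(U_i)-f(u)\Big|\le Ch^\alpha . \tag{S2}
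$$
The same holds with $\beta$ in place of $\alpha$. For a smoother with a single side, it follows that $\|\ell_i\|_1\le C/n$.

**Lemma 1.** *Let $f$ be one of $\pi,\pi_*,g,e,q$, with $k$ regressors and $k^*$ arguments in total. Let $\hat f$ be its estimate with a side $h$ such that $nh^k\ge\log^2n$ and $nh^{k^*}\ge1$. With probability tending to one, all cubes are good. On that event, conditionally on all the $(S_i,U_i)$, we have $\|E\hat f-f\|_\infty\le Ch^\alpha$, and $\zeta=\hat f-E\hat f$ has the following properties.*

*(a) $E\zeta^2\le C/(nh^{k^*})$ pointwise, and $\|\zeta\|_\infty\le C(nh^{k^*})^{-1/2}\log n$ with probability tending to one.*

*(b) For every bounded $\phi$, the integral $\int\phi\zeta$ has variance at most $C\|\phi\|_2^2/n$. It is sub-Gaussian with variance factor $C\|\phi\|_\infty^2/n$.*

*Proof.* There are at most $n$ cubes, so the first claim follows from (S1). We treat densities. For $\pi$ and $\pi_*$, replace the kernel by the binary response.

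The conditional mean of $\mathcal K_h(u',U_i')$ is $f(u'\mid U_i)+O(h^\alpha)$. Thus (S2) gives the bias bound.

At each point, $\zeta$ is a sum of independent centered terms. Both the size of each term and the total variance are at most $C/(nh^{k^*})$. Also, $\zeta$ is a polynomial of bounded degree on each of at most $n$ cubes. Its sup norm is therefore bounded by a constant times its maximum over $O(n)$ fixed points. Bernstein's inequality gives (a).

For (b), $\int\phi\zeta$ is the centered sum of the independent variables
$$
\int\ell_i(u)\,\{\Pi_h\phi(\cdot,u)\}(U_i')\,du .
$$
Each is bounded by $C\|\phi\|_\infty/n$, which gives the sub-Gaussian bound. By the Cauchy–Schwarz inequality and the boundedness of $f$, each has second moment at most $(C/n)\int|\ell_i(u)|\,\|\phi(\cdot,u)\|_2^2\,du$. Summing over $i$ and using (S2) gives the variance bound. $\square$

Every side used in Steps 0 and 4 satisfies the hypotheses of Lemma 1. In particular, with probability tending to one, each pilot satisfies
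$$
\|\tilde f-f\|_\infty^2\le C\big(n^{-\alpha/k^*}+n^{-1/2}\log^2n\big). \tag{S3}
$$
The right side is at most $C\rho$ for all pilots, and at most $C\rho_X$ for $\tilde\pi$ and $\tilde\pi_*$.

### S2. Standardization and imbalance for a fixed function

For a bounded measurable function $f$ on $[0,1]^d$, define
$$
R(f)=P_n^5(\hat\nu f-\nu f),\qquad B(f)=P_n^5\{\hat\nu f-T\hat w(V)f(V)\}.
$$
Both are linear in $f$, and neither involves fold $I_1$ or any outcome. The same is true of the events constructed below, which also do not depend on $f$.

**Lemma 2.** *There is an event $\mathcal E_1$ of probability tending to one such that, for all $f$ and all $t\ge1$,*
$$
P\Big[\mathcal E_1,\ |R(f)|>C\|f\|_\infty\big\{h_X^{2\alpha}+(t/(nN))^{1/2}+t/n\big\}\Big]\le2e^{-t},
$$
$$
E\{1_{\mathcal E_1}R(f)^2\}\le C\|f\|_2^2/n+C\rho^2\|f\|_1^2 .
$$

*Proof.* Let $\mathcal F$ be generated by the pilots, the pairs $(X_i,T_{*i})$ in $I_2$, the pairs $(X_i,T_i)$ in $I_3$, and the $X_i$ in $I_4\cup I_5$. Let $\mathcal E_1\in\mathcal F$ be the event on which:

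- (S3) holds;
- all cubes of side $h_X$ are good in Steps 2–4;
- each such cube contains at most $C\bar N$ points of $I_5$.

Its probability tends to one. We work on $\mathcal E_1$, conditionally on $\mathcal F$. Write $|||\cdot|||_p$ for the conditional $L^p$ norm, with $p\ge2$. We use the inequality of Rio (2009, Theorem 2.1): martingale differences $\xi_i$ satisfy
$$
|||\textstyle\sum_i\xi_i|||_p^2\le(p-1)\sum_i|||\xi_i|||_p^2 . \tag{S4}
$$

*Single errors.* By (S2), $\hat\omega$ and $\hat\omega_*$ are bounded, and $\hat G_x$ and $\hat Q_x$ have bounded total variation. The expected variation measures $E|\hat G_x|$ and $E|\hat Q_x|$ have bounded densities. The measures $E\hat G_x-G_x$ and $E\hat Q_x-Q_x$ have densities bounded by $Ch_X^\alpha$.

Direct calculation gives
$$
\hat\omega-\omega=-\frac{\hat\pi-\pi}{\tilde\pi^2}-\frac{(\tilde\pi-\pi)^2}{\pi\tilde\pi^2}.
$$
Together with (S3), (S4) and $\rho_X\le\bar N^{-1/2}$, this yields
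$$
|E\hat\omega(x)-\omega(x)|\le C\rho_X,\qquad|||\hat\omega(x)-\omega(x)|||_p\le C(p/\bar N)^{1/2}. \tag{S5}
$$
The same bounds hold for $\hat\omega_*$.

Now let $\phi$ be a random function of $m$ that is independent of $\hat G$. The terms $\ell_i(x)[\phi(M_i)-E\{\phi(M_i)\mid\phi\}]$ are martingale differences. Applying (S4) and adding the bias gives
$$
|||(\hat G_x-G_x)\phi|||_p\le C(p/\bar N)^{1/2}\sup_m|||\phi(m)|||_p,\qquad
E\{(\hat G_x-G_x)\phi\}^2\le\frac{C\,E\|\phi\|_2^2}{\bar N}. \tag{S6}
$$
The same bounds hold for $\hat Q$.

*One observation.* With $\vartheta=1-T\omega-T_*\omega_*$,
$$
\begin{aligned}
\hat\nu-\nu={}&(\hat\omega-\omega)\,T\,\hat G\otimes(\delta_Z-\hat Q)+(\hat\omega_*-\omega_*)\,T_*\,(\delta_M-\hat G)\otimes\hat Q\\
&+(\hat G-G)\otimes(\vartheta\hat Q+T\omega\delta_Z)+(\vartheta G+T_*\omega_*\delta_M)\otimes(\hat Q-Q).
\end{aligned}
$$
In each term, one estimation error multiplies a signed measure that is independent of it. That measure has bounded total variation, and its expected variation has a bounded density.

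Let $\Xi_i$ be the value of $\hat\nu f-\nu f$ at observation $i\in I_5$, and write $f_x=f(\cdot,x,\cdot)$. By (S5), (S6) and the Cauchy–Schwarz inequality,
$$
|||\Xi_i|||_p\le C(p/\bar N)^{1/2}\|f\|_\infty,\qquad E\Xi_i^2\le C\|f_{X_i}\|_2^2/\bar N. \tag{S7}
$$

Given also folds $I_2,I_3,I_4$, the $\Xi_i$ are independent with means $\bar\Xi(X_i)$, where
$$
\bar\Xi(x)=-\big\{(\hat G-G)\otimes(\hat Q-Q)+(\pi\hat\omega-1)\,\hat G\otimes(\hat Q-Q)+(\pi_*\hat\omega_*-1)(\hat G-G)\otimes\hat Q\big\}f_x .
$$
Each term contains two errors from different folds. By independence, (S5) and (S6),
$$
|E\bar\Xi(x)|\le Ch_X^\alpha\rho_X\|f_x\|_1,\qquad|||\bar\Xi(x)|||_p\le C(p/\bar N)\|f\|_\infty. \tag{S8}
$$
For the first term of $\bar\Xi$, we applied (S6) with $\phi(m)=(\hat Q_x-Q_x)f(m,x,\cdot)$.

*Summing over cubes.* Write $R(f)=\sum_cR_c$, where $R_c=n_0^{-1}\sum_{i\in I_5:X_i\in c}\Xi_i$. Given $\mathcal F$, these $n/\bar N$ variables are independent, because $R_c$ uses only observations with $X\in c$.

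Apply (S4) and (S7) to the sum of the $\Xi_i-\bar\Xi(X_i)$, and apply (S8) to the sum of the $\bar\Xi(X_i)$. This gives $|||R_c|||_p\le Cp\|f\|_\infty/n$ for all $p\ge2$. Bernstein's inequality for sub-exponential variables then shows that, with probability at least $1-2e^{-t}$,
$$
|R(f)-ER(f)|\le C\|f\|_\infty\big\{(t/(n\bar N))^{1/2}+t/n\big\}.
$$
By (S8),
$$
|ER(f)|\le Ch_X^\alpha\rho_X\,P_n^5\|f_X\|_1,\qquad h_X^\alpha\rho_X\le h_X^{2\alpha}+(nN)^{-1/2}.
$$
This proves the tail bound.

Finally, by (S7),
$$
\operatorname{var}R(f)\le\sum_cER_c^2\le Cn^{-2}\bar N\sum_iE\Xi_i^2\le Cn^{-2}\sum_{i\in I_5}\|f_{X_i}\|_2^2 .
$$
Add the squared conditional mean and average over $\mathcal F$. The second bound follows, since $E(P_n^5\|f_X\|_1)^2\le C(\|f\|_1^2+\|f\|_2^2/n)$. $\square$

**Lemma 3.** *There is an event $\mathcal E$ of probability tending to one such that, for all $f$, all $v\in[0,1]^d$ and all $t\ge1$:*

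*(a) $E[1_{\mathcal E}\{\hat w(v)-w(v)\}^2]\le C/N$;*

*(b) $E\{1_{\mathcal E}B(f)^2\}\le C\|f\|_2^2/n+C\rho^2\|f\|_1^2$;*

*(c) $P\big[\mathcal E,\ |B(f)|>C\rho\|f\|_1+C\|f\|_\infty\{h_X^{2\alpha}+(t/n)^{1/2}\log n+t/n\}\big]\le Ce^{-t}$.*

*In (a), $\mathcal E$ may be replaced by a larger event $\mathcal E_2$ that depends only on $I_0\cup I_4$.*

*Proof.* The weight $\hat w$ is the first-order Taylor polynomial of $(g,\pi,e)\mapsto g/(\pi e)$ at the pilots, evaluated at $(\hat g,\hat\pi,\hat e)$. Let $\mathcal E_2$ be the event on which (S3) holds, all cubes in Step 4 are good, and the sup-norm bounds of Lemma 1(a) hold. On $\mathcal E_2$,
$$
\hat w-w=b_w+c_g\zeta_g+c_\pi\zeta_\pi+c_e\zeta_e,\qquad\|b_w\|_\infty\le C\rho, \tag{S9}
$$
where the coefficient functions $c_g,c_\pi,c_e$ are bounded and depend only on $I_0$.

We treat each $\zeta$ separately. We condition on $I_0$ and on its own $(S_i,U_i)$, and bound $1_{\mathcal E_2}$ by the indicator that its own cubes are good. Lemma 1(a) then gives (a) for $\mathcal E_2$. It also gives $\|\hat w\|_\infty\le C\log n$ on $\mathcal E_2$.

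Both $P(\nu f)$ and $P(Twf)$ equal $\int f\,g\,q\,p_X$. Therefore
$$
B(f)=R(f)+(P_n^5-P)\nu f-(P_n^5-P)(T\hat wf)-P\{T(\hat w-w)f\}.
$$
Take $\mathcal E=\mathcal E_1\cap\mathcal E_2$. We check (b) and (c) term by term.

- The first term is covered by Lemma 2.
- For the second, $|\nu f|\le C\|f\|_\infty$ and $P(\nu f)^2\le C\|f\|_2^2$. Hoeffding's inequality gives the tail bound.
- For the third, condition on $I_0\cup I_4$. Part (a) bounds the second moment on $\mathcal E_2$ by $C\|f\|_2^2/n$. Hoeffding's inequality applies with the bound $C\|f\|_\infty\log n$.
- In the fourth, substitute (S9). The function $b_w$ contributes at most $C\rho\|f\|_1$. Each $\zeta$ contributes an integral $\int\phi\zeta$, where $\phi$ depends only on $f$ and $I_0$ and satisfies $\|\phi\|_2\le C\|f\|_2$ and $\|\phi\|_\infty\le C\|f\|_\infty$. Lemma 1(b) applies. $\square$

### S3. Proof of Theorem 1

The six evaluation folds partition the sample, so it suffices to treat one shift. Write $\varepsilon_j=Y_j-\mu_j(V)$. Subtracting $\theta_{a,j}+P_n^5D_{a,j}$ from (4) leaves exactly
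$$
R(\mu_j)+P_n^5\{T(\hat w-w)\varepsilon_j\}+B(\hat\mu_j-\mu_j). \tag{S10}
$$

Apply Lemma 2 with $t$ equal to $L$ plus a large constant, and take a union bound over $j$. This gives
$$
\max_j|R(\mu_j)|=O_P\big\{h_X^{2\alpha}+(L/(nN))^{1/2}+L/n\big\}.
$$

For the second term, condition on $I_0\cup I_4$ and on the $(A_i,V_i)$ in $I_5$. The residuals that receive nonzero weight are then independent across $i$, centered and bounded. By Lemma 3(a), the sum of the squared weights is $O_P\{1/(nN)\}$. Hoeffding's inequality and a union bound give $O_P\{(L/(nN))^{1/2}\}$, uniformly in $j$.

For the third term, let $\ell_i$ be the weights of Step 1, and write
$$
\hat\mu_j-\mu_j=b_j+\sum_{i\in I_1}\ell_i\,\varepsilon_{ij},\qquad b_j=\sum_{i\in I_1}\ell_i\,\mu_j(V_i)-\mu_j .
$$
Let $H(v)$ be the side of the cube used at $v$, with $H(v)=1$ if there is none. By (S2), $|b_j(v)|\le CH(v)^\beta$ for all $j$ simultaneously.

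If $H(v)>2^lh$, the cube of side $2^lh$ containing $v$ is not good. So (S1) gives
$$
P\{H(v)>2^lh\}\le C\exp(-2^{ld}/C),\qquad\text{and hence}\qquad EH(v)^\beta\le Ch^\beta .
$$
A union bound in (S1) also gives $\|H\|_\infty\le2h\log n$ with probability tending to one. Thus
$$
\max_j\|b_j\|_1=O_P(h^\beta),\qquad\max_j\|b_j\|_\infty=O_P\{(h\log n)^\beta\}.
$$

Conditionally on $I_1$, the $b_j$ are fixed functions. Lemma 3(c) and a union bound give
$$
\begin{aligned}
\max_j|B(b_j)|&=O_P\Big[\rho h^\beta+(h\log n)^\beta\big\{h_X^{2\alpha}+(L/n)^{1/2}\log n+L/n\big\}\Big]\\
&=O_P\big\{h^{\alpha+\beta}+h_X^{2\alpha}+(L/(nN))^{1/2}+L/n\big\}.
\end{aligned}
$$

It remains to bound $\sum_{i\in I_1}B(\ell_i)\varepsilon_{ij}$. By (S2), $\sum_i\|\ell_i\|_2^2\le C/N$ and $\sum_i\|\ell_i\|_1\le C$. There are $O(\log n)$ dyadic levels, and each contributes at most $C/n$ to $\|\ell_i\|_1$. Hence $\sum_i\|\ell_i\|_1^2\le C(\log n)/n$. Lemma 3(b), applied conditionally on $I_1$, gives
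$$
E\Big\{1_{\mathcal E}\sum_iB(\ell_i)^2\Big\}\le\frac C{nN}+\frac{C\rho^2\log n}n\le\frac{C}{nN}.
$$

The weights $B(\ell_i)$ are the same for every $j$. Condition on the other folds and on the $(A_i,V_i)$ in $I_1$. Hoeffding's inequality and a union bound give
$$
\max_j\Big|\sum_iB(\ell_i)\varepsilon_{ij}\Big|=O_P\{(L/(nN))^{1/2}\}.
$$

Finally, $h^{\alpha+\beta}\asymp(N/n)^{s_1}$ and $h_X^{2\alpha}\asymp(N\log^2n/n)^{s_2}$. Collecting the bounds on (S10) proves the theorem. $\square$

### S4. Proof of Theorem 2

We start from a *base law*. Under it, $V$ is uniform on $[0,1]^d$, $A$ is an independent fair coin, $\Delta=1$, and the $Y_j$ are independent fair signs. In all modifications below, the $Y_j$ remain signs that are conditionally independent given $(A,V)$.

#### S4.1 Part (i)

*Construction.* Partition $[0,1]^d$ into $k$ equal cubes. Here $k$ is the smallest $d$th power of an integer that exceeds $C_1(n^2/L)^{1/(1+2s_1)}$. Since $L=O(n^{1-2s_1})$, we have $k\ge n$ when $C_1$ is large.

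Let $\phi$ be a nonzero smooth function supported in the interior of the unit cube. Require that $|\phi|\le1$ and that $\phi$ be odd under $m\mapsto1-m$. Let $\phi_c$ be its rescaling to the cube $c$. Put
$$
\epsilon_1=c_0k^{-\alpha/d},\qquad\epsilon_2=c_0k^{-\beta/d},
$$
with $c_0\le1/4$ small. Draw independent fair signs $\lambda_c$ and $\sigma_{jc}$.

We change only the group $A=1$. On the cube $c$, set $e_1=1+\epsilon_1\lambda_c\phi_c$, which is a conditional density because $\phi$ is odd in $m$. The outcome regressions are specified as follows.

- Under hypothesis $0$, set $\mu_{1,j}=\epsilon_2\sigma_{jc}\phi_c$ for every $j$.
- Under hypothesis $j\ge1$, replace only the $j$th regression by $\mu_{1,j}=\epsilon_2\lambda_c\phi_c/e_1$.

On each cube, every regression is $\epsilon_2$ times a rescaled bump with bounded derivatives. So all these laws lie in $\mathcal P$ when $c_0$ is small.

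Here $\theta_j=\int\mu_{1,j}$. Under hypothesis $0$, every $\theta_j$ is zero. Under hypothesis $j$, the only nonzero coordinate is $\theta_j=-\psi$, where, by the oddness of $\phi$,
$$
\psi=\epsilon_1\epsilon_2\int\frac{\phi^2}{1-\epsilon_1^2\phi^2}\asymp k^{-s_1}\asymp(L/n^2)^{s_1/(1+2s_1)} .
$$

*The mixtures are close.* Let $\mathbb P_j$ be the law of the sample under hypothesis $j$, averaged over the signs. Let $\Lambda_j=d\mathbb P_j/d\mathbb P_0$.

The array $\mathcal D=(A_i,V_i)_{i\le n}$ has the same law under every $\mathbb P_j$. Given $\mathcal D$, the $J$ outcome columns are independent under every $\mathbb P_j$, because at most one of them involves $\lambda$. Only column $j$ has a different conditional law under $\mathbb P_j$ and $\mathbb P_0$. So, under $\mathbb P_0$ and given $\mathcal D$, the $\Lambda_j$ are independent with mean one. Writing $\bar{\mathbb P}=J^{-1}\sum_{j\ge1}\mathbb P_j$, we obtain
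$$
\chi^2(\bar{\mathbb P},\mathbb P_0)=\frac{E_0\Lambda_1^2-1}{J}. \tag{S11}
$$

To bound $E_0\Lambda_1^2$, condition on the diagnoses and on the cube containing each observation with $A=1$. These have the same law under both hypotheses, and given them the cubes are independent.

Consider a cube with $t$ such observations. Relative to the uniform law, the densities of their pairs $(V_i,Y_{i1})$ under the two hypotheses are
$$
f_0=E_{\lambda,\sigma}\prod_{i=1}^t(1+\epsilon_1\lambda\phi_i)(1+\epsilon_2\sigma y_i\phi_i),\qquad
f_1=E_\lambda\prod_{i=1}^t\{1+\lambda\phi_i(\epsilon_1+\epsilon_2y_i)\},
$$
where $\phi_i=\phi_c(v_i)$.

These densities agree when $t\le1$. As polynomials in $(\epsilon_1,\epsilon_2)$, they also agree when $\epsilon_1=0$ or $\epsilon_2=0$. Bounding the mixed second derivative therefore gives $|f_1-f_0|\le C^t\epsilon_1\epsilon_2$. Also $f_0\ge2^{-t}$. Hence, with $t_c$ the count in cube $c$ and a larger constant $C\ge1$,
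$$
E_0\Lambda_1^2\le E\prod_c\big\{1+C^{t_c}(\epsilon_1\epsilon_2)^2\,1(t_c\ge2)\big\}.
$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). The expectation of this product of nonnegative nondecreasing functions is thus at most the product of their expectations. Since $k\ge n$,
$$
E\{C^{t_c}1(t_c\ge2)\}\le\sum_{t\ge2}\frac{(Cn/k)^t}{t!}\le C'(n/k)^2 .
$$
For $C_1$ large, it follows that $E_0\Lambda_1^2\le\exp(C'n^2k^{-1-2s_1})\le e^{L/100}$. By convexity, $e^{L/100}-1\le e^L/100=eJ/100$. So (S11) is at most $e/100$, and the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is less than $0.1$.

Testing whether $\max_j|\bar\theta_j|\ge\psi/2$ now shows that every estimator errs by at least $\psi/2$, with probability at least $0.45$, under one of the two mixtures. This is the stated risk bound.

*Failure of asymptotic linearity.* By (5), $\psi$ is at least a constant multiple of $(L/n)^{1/2}$. Put $D_j^0=2(2A-1)Y_j$, which is a known function of the data. By (2), every law above satisfies $\|D_j-D_j^0\|_\infty\le C(\epsilon_1+\epsilon_2)\to0$. Moreover,
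$$
P_nD_j-P_nD_j^0=(P_n-P)(D_j-D_j^0)-PD_j^0 .
$$
By Hoeffding's inequality, the first term is $o_P\{(L/n)^{1/2}\}$ uniformly in $j$.

The second term involves $PD_j^0=\int\mu_{1,j}e_1$. For the replaced regression this integral is zero. For any other regression it equals
$$
\epsilon_1\epsilon_2\Big(\int\phi^2\Big)\,k^{-1}\sum_c\lambda_c\sigma_{jc}.
$$
Under either mixture, the maximum of these quantities over $j$ is $O_P\{\psi(L/k)^{1/2}\}$. This is $o_P(\psi)$, because $L=o(n)$ and $k\ge n$.

If some $\bar\theta$ satisfied (3), the estimator $\bar\theta_j-P_nD_j^0$ would therefore have maximal error $o_P(\psi)$ under both mixtures. That contradicts the risk bound. $\square$

#### S4.2 Part (ii)

Choose $\epsilon'>0$ with $s_2\epsilon'<\epsilon/2$, and an integer $l_0>1/\epsilon'$. Take equally spaced points $y_0<\dots<y_{l_0+1}$ in $[1/2,3/2]$. Let two priors put mass $2^{-l_0}\binom{l_0+1}{l}$ on $y_l$, the first for even $l$ and the second for odd $l$.

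The difference of the priors is proportional to a finite difference of order $l_0+1$. So their moments agree up to order $l_0$. Their means of $1/y$ differ, because the derivative of $1/y$ of order $l_0+1$ does not vanish.

Partition $[0,1]^{d_X}$ into $k\asymp n^{1+\epsilon'}$ equal cubes, and draw $\eta_c$ independently from one of the priors. Let $p_X=\eta_c$ on the first half of the cube $c$, and $p_X=2-\eta_c$ on the second half. Let $\phi$ be a nonzero smooth bump supported inside the first half of the unit cube. On $c$, put
$$
\chi(x)=c_0k^{-\alpha/d_X}\phi_c(x)/\eta_c .
$$
Modify the base law further by setting
$$
g=e_0=1+\chi(x)(2m-1),\qquad q_1=1+\chi(x)(2z_1-1),\qquad\mu_{1,1}=c_0(2m-1)(2z_1-1).
$$
For small $c_0$, these laws lie in $\mathcal P$. The first contrast is
$$
\theta_1=\frac{c_0}9\int\chi^2p_X=\frac{c_0^3}{9}\,k^{-s_2}\Big(\int\phi^2\Big)\,\frac1k\sum_c\frac1{\eta_c}.
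$$
By the law of large numbers, under the two priors this contrast concentrates at two values separated by a constant multiple of $k^{-s_2}$.

Each cube has probability $1/k$. The product $p_X\chi$ does not depend on $\eta_c$, so the density of one observation in $c$ is affine in $\eta_c$. Given the cube memberships, the two mixtures therefore coincide unless some cube contains more than $l_0$ observations. That event has probability at most $k(n/k)^{l_0+1}\to0$.

Hence no estimator has error $o_P(k^{-s_2})$. Since $(L/n)^{1/2}=O(n^{-s_2-\epsilon/2})=o(k^{-s_2})$, the claim follows. $\square$

### S5. Proof of Theorem 3

*The covariance estimate.* With probability tending to one, all cubes used by the pilot $\tilde\mu_j$ are good. Before truncation, and given the design, its bias is $O(n^{-\beta/(2d)})$. The $L^1$ norm of its centered part has mean $O(n^{-1/4})$, and changes by at most $C/n$ when one outcome changes. McDiarmid's inequality and a union bound give, for some $c_2>0$,
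$$
\max_j\|\tilde\mu_j-\mu_j\|_1=O_P\{n^{-c_2}+(L/n)^{1/2}\}.
$$

By (S3), and after decreasing $c_2$, the same bound holds for the $L^1(P)$ errors of the estimates of $D_j+\theta_j$. These estimates are uniformly bounded. Hoeffding's inequality on $I_5$ then gives
$$
\max_{j,j'}|\hat\Sigma_{jj'}-PD_jD_{j'}|=O_P\{n^{-c_2}+(L/n)^{1/2}\}. \tag{S12}
$$

Let $U_j=D_j/\tau_j$ and $W=\max_j|n^{1/2}P_nU_j|$. Let $\xi$ be a centered normal vector with covariance $PUU^\top$.

*Part (i).* By (3) and (S12), the studentized maximum equals $W+o_P(L^{1/2})$. McDiarmid's inequality gives $W=EW+O_P(1)$. It remains to compare $EW$ with $\hat z$.

Let $W^*$ be obtained from $W$ by multiplying each $U(O_i)$ by an independent standard normal variable. The function
$$
F(y)=t^{-1}\log\sum_j(e^{ty_j}+e^{-ty_j})
$$
is within $L/t$ of $\|y\|_\infty$. Its third derivative in a direction $y'$ is at most $Ct^2\|y'\|_\infty^3$ in absolute value. The original and multiplied summands have the same first two moments. Replacing them one at a time, and taking $t=(Ln^{1/2})^{1/3}$, gives
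$$
|EW-EW^*|\le2L/t+Ct^2n^{-1/2}=O(L^{2/3}n^{-1/6})=o(L^{1/2}).
$$

We now use Chatterjee (2005): if two centered normal vectors in $\mathbb R^J$ have covariances within $\delta$ entrywise, their expected maximum norms differ by at most $C(\delta L)^{1/2}$.

Given the data, $W^*$ is the maximum norm of a normal vector with covariance $P_nUU^\top$. Hoeffding's inequality and this comparison give $EW^*=E\|\xi\|_\infty+o(L^{1/2})$. By (S12) and the same comparison, the normal maximum that defines $\hat z$ has conditional mean $E\|\xi\|_\infty+o_P(L^{1/2})$. Gaussian concentration places $\hat z$ within $O(1)$ of that mean. Since $L\to\infty$, part (i) follows.

*Part (ii).* With $N=L^2\log n$, Theorem 1 and (S12) show that the studentized maximum equals $W+o_P(L^{-1/2})$. We use three known bounds.

- The Kolmogorov distance between $W$ and $\|\xi\|_\infty$ is at most $C\{\log^7(Jn)/n\}^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1).
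- $\sup_yP(y<\|\xi\|_\infty\le y+\delta)\le C\delta L^{1/2}$ (Nazarov's inequality; their Lemma A.1).
- If two centered normal vectors with unit variances have covariances within $\delta$ entrywise, the Kolmogorov distance between their maximum norms is at most $C\delta^{1/3}\{1\vee\log(2J/\delta)\}^{2/3}$ (Chernozhukov et al., 2015, Theorem 2).

By the first two bounds, the law of the studentized maximum is within $o(1)$ of that of $\|\xi\|_\infty$ in Kolmogorov distance. By the third and (S12), with probability tending to one, $\hat z$ lies between deterministic quantiles of $\|\xi\|_\infty$ of levels $1-\gamma\pm o(1)$. The coverage therefore tends to $1-\gamma$.

*Part (iii).* Let $t=(1-\epsilon)(2\log J/n)^{1/2}$. Modify the base law so that $Y_j$ has conditional mean $(2A-1)\sigma_jt$, where the $\sigma_j$ are independent fair signs. Then
$$
\theta_j=2\sigma_jt,\qquad\tau_j^2=4(1-t^2).
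$$
An interval of length at most $2\tau_jt<4t$ that contains $\theta_j$ determines $\sigma_j$. So the event in (iii) implies that all $J$ signs are recovered.

The variables $(2A_i-1)Y_{ij}$ are sufficient for $\sigma$. Given $\sigma$, they are independent signs with means $\sigma_jt$. The best probability of recovering all signs is therefore at most $(1-p_n)^J$, where
$$
p_n=P[\operatorname{Bin}\{n,(1-t)/2\}>n/2].
$$

Slud's (1977) inequality states that, for $p\le1/2$ and an integer $l$ with $np\le l\le n(1-p)$,
$$
P\{\operatorname{Bin}(n,p)\ge l\}\ge1-\Phi\Big[\frac{l-np}{\{np(1-p)\}^{1/2}}\Big].
$$
Taking $l=\lfloor n/2\rfloor+1$ gives
$$
p_n\ge\exp[-\{1+o(1)\}nt^2/2]=J^{-(1-\epsilon)^2+o(1)}.
$$
Hence $(1-p_n)^J\to0$, which proves (iii).

If instead $\log J\ge c_3n$ for some $c_3>0$, the same argument applies with a small constant $t$. It shows that no estimator is uniformly consistent in the maximum norm. $\square$

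## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Wei, Y. (2018). Uniformly valid post-regularization confidence regions for many functional parameters in Z-estimation framework. *Annals of Statistics* 46.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* 45.

Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.

Díaz, I., Hejazi, N. S., Rudolph, K. E. and van der Laan, M. J. (2021). Nonparametric efficient causal mediation with intermediate confounders. *Biometrika* 108.

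Du, J.-H., Zeng, Z., Kennedy, E. H., Wasserman, L. and Roeder, K. (2024). Causal inference for genomic data with multiple heterogeneous outcomes. arXiv:2404.09119.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Annals of Statistics* 11.

Kramer, P., Kennedy, E. H. and Opper, I. M. (2026). Causal inference with high-dimensional treatments. arXiv:2602.21423.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

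McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Quintas-Martinez, V. (2022). Finite-sample guarantees for high-dimensional DML. arXiv:2206.07386.

Ran, J., Shultz, S., Risk, B. B. and Benkeser, D. (2024). Nonparametric motion control in functional connectivity studies in children with autism spectrum disorder. arXiv:2406.13111.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* 22.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

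Slud, E. V. (1977). Distribution inequalities for the binomial law. *Annals of Probability* 5.

Wang, Z., Nabi, R. and Risk, B. B. (2026). Causal inference for preprocessed outcomes with an application to functional connectivity. arXiv:2602.02240.

Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
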